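# Weighted Least Squares on Sparse-Grid HAL Working Models: Uniform Stability under Bounded Sectional Variation, and Its Failure for Rough Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Pointwise inference with the Highly Adaptive Lasso (HAL) requires that the projection of a function on a spline working model be nearly as accurate, in supremum norm, as the best approximation. We study this property for dyadic sparse-grid spline models with $J$ basis functions, of any degree and in any dimension $d$. If the weight is bounded away from zero and has bounded sectional variation norm, we prove that the weighted least squares projection has supremum norm $O((\log J)^{d-1})$. Regularity of the weight cannot be dropped: for $d\ge2$ there are weights arbitrarily close to one for which the norm grows as a power of $J$. The positive result covers the least variable projection of a dose-response curve, under positivity, nondegenerate bounded outcomes, and bounded variation of the nuisance functions in the dose. This addresses a question of Rodriguez, Diaz-Ordaz, Lehmann and van der Laan (2026). For targets of sufficient mixed Hölder smoothness, we deduce asymptotic normality at every point at a dimension-free rate, and adaptive uniform rates for a LASSO in the orthonormal spline basis. These hold for the dose-response curve under a nuisance rate condition, and for regression with a covariate density of bounded sectional variation that is bounded away from zero.

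## 1 Introduction

Targeted minimum loss estimation (TMLE) produces efficient plug-in estimators of pathwise differentiable parameters. Rodriguez et al. (2026) extend it to a target function that is not pathwise differentiable, by targeting its projection on a spline working model of growing dimension $J$. Their leading example, and ours, is the dose-response curve (DRC)
$$\psi_0(a)=E_0E_0(Y\mid A=a,W).$$
We allow the dose $A$ to take values in $[0,1]^d$.

Inference for $\psi_0$ rests on their assumption (A3): up to logarithms, the projection attains the uniform approximation error of the working model. They refer to van der Laan (2023) for this property. It also underlies the pointwise theory of HAL regression, where the weight of the projection is the covariate density and cannot be chosen. They further ask whether some projection is least variable, and announce for later work that projecting in model space lowers the variance without materially changing the bias.

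These claims about bias depend on the Lebesgue constant
$$\|\Pi_\omega\|_\infty=\sup_{\|f\|_\infty\le1}\|\Pi_\omega f\|_\infty$$
of the least squares projection with weight $\omega$. For full tensor products of splines it is bounded whenever $\omega$ is bounded above and below (Huang, 2003). Those models suffer from the curse of dimensionality, so we consider the standard working models that avoid it, the sparse grids. The elementary bound for a general weight is then $O(J^{1/2})$, which loses a power of the sample size.

We prove the following, for splines of every degree.

1. If $\omega$ is bounded away from zero and has bounded sectional variation norm, then $\|\Pi_\omega\|_\infty=O((\log J)^{d-1})$. Jumps are allowed, and $\omega$ need not be close to a product. The result follows from a bound on the inverse Gram matrix that holds for *every* finite subset of the orthonormal spline basis (Theorem 3.3). Hölder continuous weights cost at most one more logarithm (Theorem 3.4).
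2. For $d\ge2$, upper and lower bounds on $\omega$ do not suffice. A fixed weight arbitrarily close to one can inflate the bias of a smooth target by a power of $J$ (Theorem 4.2).
3. The DRC has a unique least variable linear projection. It satisfies the first result under Assumption 2.1. It can exhibit the second if the treatment density is only bounded above and below.

Stability in supremum norm has a long history for splines in one variable (Douglas, Dupont and Wahlbin, 1975; Shadrin, 2001). It is the key input to the pointwise and uniform theory of series estimators (Huang, 2003; Belloni et al., 2015; Chen and Christensen, 2015). The stability proofs for general designs use a basis in which each function overlaps boundedly many others. On a sparse grid (Bungartz and Griebel, 2004), a long thin basis function crosses a number of others that grows as a power of $J$. Inversion theorems for matrices with off-diagonal decay (Jaffard, 1990) need an index set of slow volume growth, whereas ours is a product of trees. Coefficientwise bounds for the LASSO are usually derived from small mutual coherence (Lounici, 2008), which we do not assume. We know of no earlier proof of a polylogarithmic Lebesgue constant on sparse grids for a general class of non-product weights.

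Three ideas in the proofs are borrowed. Iterating resolvent identities until the remainder involves every coordinate comes from many-body scattering (Weinberg, 1964). Conjugation by an exponential weight is due to Combes and Thomas (1973). Choosing a singular solution first and the coefficient afterwards follows the elliptic examples of Meyers (1963) and Serrin (1964).

Section 2 defines the working model and identifies the least variable projection. Sections 3 and 4 prove stability and its failure. Section 5 treats targeted estimation of the DRC, Section 6 treats regression, and Section 7 is a discussion.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $k$; $k^*=k+1$ | Spline degree; approximation order |
| $\bar Q_0,\ \sigma_0^2,\ g_0,\ Q_W$ | Outcome regression, conditional variance, treatment density, law of $W$ |
| $V_N$; $J$ | Working model of level $N\ge1$; its dimension |
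| $\phi_\lambda$; $\phi$ | Orthonormal spline; the vector of those spanning $V_N$ |
| $\Pi_\Omega$; $\Pi_1$ | Projection on $V_N$ for the inner product $\langle\cdot,\Omega\,\cdot\rangle$; unweighted projection |
| $\Vert f\Vert_p$, $\langle\cdot,\cdot\rangle$; $\vert z\vert_p$ | Lebesgue norms and inner product; norms of vectors |
| $O^+$ | Order up to a power of $\log n$ |

Constants $c,C>0$ may change between lines. They never depend on $N$, $n$ or the chosen set of basis functions.

## 2 The working model and the least variable projection of the DRC

### 2.1 The sparse-grid working model

Let $S_j$ be the span of $1,x,\dots,x^k$ and the HAL basis functions $(x-u)_+^k$ with $u\in2^{-j}\mathbb Z\cap(0,1)$. For $j\in\mathbb Z^d$ write $|j|=\sum_i|j_i|$. The working model is
$$V_N=\sum_{j\in\mathbb N_0^d,\ |j|\le N}S_{j_1}\otimes\dots\otimes S_{j_d},\qquad J=\dim V_N\asymp2^NN^{d-1}.$$

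Gram–Schmidt orthonormalization of the univariate basis, in dyadic order, gives a complete orthonormal system $\{\phi_\lambda:\lambda\in\mathbb I\}$. Level $0$ consists of $k+1$ polynomials, for which we put $t_\lambda=0$. Level $j\ge1$ has one function for each odd multiple $t_\lambda$ of $2^{-j}$ in $(0,1)$. We use two classical facts (Ciesielski and Domsta, 1972; Ciesielski, 1975). The orthogonal projections on $S_j$ are bounded in supremum norm uniformly in $j$, and at level $j$
$$|\phi_\lambda(x)|\le C2^{j/2}\exp(-c2^j|x-t_\lambda|).\tag{1}$$

For $\lambda\in\mathbb I^d$, let $\phi_\lambda$ be the tensor product, $j(\lambda)$ its vector of levels, and $|\lambda|=|j(\lambda)|$. Then $V_N$ is spanned by the functions with $|\lambda|\le N$. By (1),
$$\sum_{\lambda:\,j(\lambda)=j}|\phi_\lambda(x)|\le C2^{|j|/2},\qquad\|\phi_\lambda\|_1\le C2^{-|\lambda|/2}.\tag{2}$$
Moreover, uniformly in $x$,
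$$\|z^\top\phi\|_\infty\le CN^{d-1}2^{N/2}|z|_\infty,\qquad\|\Pi_1\|_\infty\le CN^{d-1},\qquad|\phi(x)|_2^2\asymp J.\tag{3}$$
The first bound and the upper bound in the third follow from (2). For the second, sum over $j_d$ first, which leaves $O(N^{d-1})$ uniformly bounded operators.

For the lower bound, testing the reproducing kernel of $S_j$ against a B-spline shows that the squares $\phi_\lambda(x)^2$ of levels at most $j$ sum to at least $c2^j$. Level $l$ contributes at most $C2^l$. Hence every run of boundedly many consecutive levels contains a level $l$ that contributes at least $c2^l$. There are at least $cN^{d-1}$ vectors of such levels with $N-C\le|j|\le N$.

For $s>0$, let $\mathcal H^s$ be the mixed Hölder class of functions $\psi=\sum\psi_\lambda\phi_\lambda$ with $\sup_\lambda2^{(s+1/2)|\lambda|}|\psi_\lambda|<\infty$. Suppose $s\le k^*$ is an integer. By (1), vanishing moments and Taylor's formula, $\mathcal H^s$ then contains every function with bounded mixed derivatives of order up to $s$ in each variable. By (2), each $\psi\in\mathcal H^s$ satisfies
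$$\|\psi-\Pi_1\psi\|_\infty=O(N^{d-1}2^{-sN}).\tag{4}$$

**Remark (on the smoothness class):** A bounded $k$-th order sectional variation norm does not give uniform error $2^{-k^*N}$ on this model. The function $(x_1-u)_+^k$, with $u$ midway between two knots, is at distance of order $2^{-kN}$ from $V_N$. We therefore state rates for $\mathcal H^s$. The Lebesgue constant bounds involve no smoothness class.

### 2.2 Admissible inner products

Let $h_u(x)=I(x\ge u)$, coordinatewise. A function has finite sectional variation norm if it equals $\int h_u\,dm(u)$ almost everywhere for a finite signed measure $m$ on the closed cube. The norm $\|f\|_v$ is the least total variation of such a measure.

Balls of this norm are convex and closed in $L^1$, and so are closed under mixtures. Since $h_uh_{u'}=h_{u\vee u'}$, the norm is submultiplicative. Also
$$f\ge\delta>0\quad\Longrightarrow\quad\|1/f\|_v\le C\delta^{-1}(\|f\|_v/\delta)^d.\tag{5}$$
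To see (5), average $f((x+\varepsilon z)\wedge1)$ over $z$ with a smooth product density on $(0,1)^d$. The result $f_\varepsilon\ge\delta$ satisfies $\int\sup_{x_{B^c}}|\partial_Bf_\varepsilon|\,dx_B\le\|f\|_v$ for every set $B$ of coordinates. The mixed derivative $\partial_S(1/f_\varepsilon)$ is a linear combination of terms $f_\varepsilon^{-r-1}\prod_{i\le r}\partial_{B_i}f_\varepsilon$, over partitions $B_1,\dots,B_r$ of $S$. Integrating these over $x_S$ and letting $\varepsilon\to0$ gives (5).

We call a self-adjoint operator $\Omega$ on $L^2([0,1]^d)$ **$(M,\delta)$-admissible** if
$$\Omega f=\omega f+\int\kappa(\cdot,y)f(y)\,dy,\qquad\|\omega\|_v+\|\kappa\|_v\le M,\qquad\langle f,\Omega f\rangle\ge\delta\|f\|_2^2,$$
with $\delta>0$. When $\kappa=0$ we write $\Pi_\omega$ for $\Pi_\Omega$.

### 2.3 Canonical gradients and the least variable projection

We observe i.i.d. copies of $O=(W,A,Y)\sim P_0$.

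**Assumption 2.1.** The outcome is bounded, and $g_0$ and $\sigma_0^2$ are bounded away from zero. The functions $\bar Q_0(\cdot,w)$, $\sigma_0^2(\cdot,w)$ and $g_0(\cdot\mid w)$ have sectional variation norms bounded uniformly in $w$.

As in Rodriguez et al. (2026), the nonparametric canonical gradient of $P\mapsto\langle f,\psi_P\rangle$ is
$$D_f=\frac{f(A)}{g_0(A\mid W)}\{Y-\bar Q_0(A,W)\}+\int f(a)\{\bar Q_0(a,W)-\psi_0(a)\}\,da.$$
Its variance is $\langle f,\Gamma f\rangle$ with $\Gamma=v+K$. Here $v$ denotes multiplication by $v(a)=E_0\{\sigma_0^2(a,W)/g_0(a\mid W)\}$, and $K$ has kernel $\mathrm{Cov}\{\bar Q_0(a,W),\bar Q_0(a',W)\}$.

Any bounded linear projection $\Pi$ of $L^2$ on $V_N$ has the form $\Pi\psi(x)=\langle f_x,\psi\rangle$. Treating $\Pi$ as fixed, the efficiency bound for $\Pi\psi_0(x)$ is $\langle f_x,\Gamma f_x\rangle$. The first part of the next lemma is Aitken's form of the Gauss–Markov theorem.

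**Lemma 2.2.** *Under Assumption 2.1, $\Pi_{\Gamma^{-1}}$ is the unique bounded linear projection on $V_N$ that minimizes the efficiency bound at every $x$. The operator $\Gamma^{-1}$ and the weights $1/v$ and $1/E_0\{1/g_0(\cdot\mid W)\}$ are admissible.*

**Proof.** Every projection has $\langle f_x,z\rangle=z(x)$ for $z\in V_N$. The representer $f_x^*$ of $\Pi_{\Gamma^{-1}}$ satisfies $\Gamma f_x^*\in V_N$. Hence $\langle f_x-f_x^*,\Gamma f_x^*\rangle=0$, and
$$\langle f_x,\Gamma f_x\rangle=\langle f_x^*,\Gamma f_x^*\rangle+\langle f_x-f_x^*,\Gamma(f_x-f_x^*)\rangle.$$
Since $\Gamma$ is bounded and bounded below, the first claim follows.

The two weights are admissible by (5) and closure under products and mixtures. With $\omega=1/v$, two resolvent identities give
$$\Gamma^{-1}=\omega-\omega K\omega+\omega K\Gamma^{-1}K\omega.$$
Write the kernel of $K$ as $\int h_u\otimes h_{u'}\,dm(u,u')$. The kernel of $K\Gamma^{-1}K$ is then
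$$\iint\langle h_{u'},\Gamma^{-1}h_t\rangle\,h_u\otimes h_{t'}\,dm(u,u')\,dm(t,t'),$$
which has finite sectional variation norm. Multiplying by $\omega$ on each side preserves this. ∎

**Remark (projection in model space):** Among scores that move $\psi_0$ in direction $h$, the shortest is $D_{\Gamma^{-1}h}$, with squared norm $\langle h,\Gamma^{-1}h\rangle$. Thus $\Pi_{\Gamma^{-1}}$ is the projection of $P_0$ on $\{P:\psi_P\in V_N\}$, linearized in the Fisher metric. One may instead project $\bar Q_0$ on $\{\bar Q:\int\bar Q(\cdot,w)\,dQ_W(w)\in V_N\}$ with squared error loss, with or without inverse variance weights. By the Cauchy–Schwarz inequality in $w$, this gives exactly $\Pi_\omega$ for the two weights in Lemma 2.2.

## 3 Uniform approximation error of the projection

### 3.1 Structure of the Gram matrix

Fix $\vartheta>0$. Call a nonnegative matrix $e$ on $\mathbb I\times\mathbb I$ *summable* if, for all levels $j,l$,
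$$\sum_{\lambda\text{ of level }j}\ \sum_{\mu\text{ of level }l}e(\lambda,\mu)\le2^{-\vartheta|j-l|}.$$
The sum runs over both indices, although the number of indices grows exponentially with the level.

Let $\mathcal A_\vartheta(M)$ consist of the real matrices $T$ on $\mathbb I^d\times\mathbb I^d$ that satisfy, entrywise,
$$|T|\le M\int\bigotimes_{i=1}^d(\mathrm{Id}+e_{i,\theta})\,d\pi(\theta)\tag{6}$$
for some probability measure $\pi$ and summable matrices $e_{i,\theta}$. Such a matrix obeys
$$\sum_{\mu:\,j(\mu)=l}|T(\lambda,\mu)|\le2^dM2^{-\vartheta|j(\lambda)-l|},\tag{7}$$
and so does its transpose.

**Lemma 3.1.** *If $\Omega$ is $(M,\delta)$-admissible, its Gram matrix $T(\lambda,\mu)=\langle\phi_\lambda,\Omega\phi_\mu\rangle$ lies in $\mathcal A_{1/2}(CM)$, with $C=C(d,k)$.*

**Proof.** The matrix $T$ is an integral, against a signed measure of total variation at most $M$, of tensor products of univariate matrices of two kinds:
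$$a_u(\lambda,\mu)=\int_u^1\phi_\lambda\phi_\mu,\qquad b_{u,u'}(\lambda,\mu)=\int_u^1\phi_\lambda\int_{u'}^1\phi_\mu.$$
Their diagonal entries are at most one in absolute value.

For $\lambda\ne\mu$, orthogonality gives $\int_u^1\phi_\lambda\phi_\mu=-\int_0^u\phi_\lambda\phi_\mu$. We may therefore integrate over the side of $u$ opposite to $t_\mu$. If $\mu$ has level $l\ge j$, then (1) and (2) give
$$\sum_{\lambda\ne\mu\text{ of level }j}|a_u(\lambda,\mu)|\le C2^{(j-l)/2}\exp(-c2^l|u-t_\mu|).$$
The sum over $\mu$ of level $l$ is at most $C2^{(j-l)/2}$. The case $l<j$ follows by symmetry.

The same argument, using $\int\phi_\lambda=0$ at positive levels, bounds the sum of $|\int_u^1\phi_\lambda|$ over level $j$ by $C2^{-j/2}$. This handles $b_{u,u'}$. ∎

### 3.2 Inversion on an arbitrary set of basis functions

For a finite set $\mathcal R\subset\mathbb I^d$, let $T_{\mathcal R}$ be the principal submatrix. Call $\varrho:\mathbb I^d\to\mathbb R$ *Lipschitz* if $|\varrho(\lambda)-\varrho(\mu)|\le|j(\lambda)-j(\mu)|$.

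**Lemma 3.2.** *Let $T\in\mathcal A_\vartheta(M)$ with $M\ge1$, not necessarily symmetric. Suppose $z^\top Tz\ge|z|_2^2$ for all finitely supported $z$. Then, for every finite $\mathcal R$, every Lipschitz $\varrho$ and every vector $F$ on $\mathcal R$,*
$$|e^{\varepsilon\varrho}T_{\mathcal R}^{-1}F|_\infty\le CM^q|e^{\varepsilon\varrho}F|_\infty,\qquad\varepsilon=c/M.$$
*Here $q$ depends only on $d$, and $c,C$ only on $d,\vartheta$.*

**Proof.** *Step 1: boundedly many levels.* Suppose that in each coordinate the elements of $\mathcal R$ use at most $L$ levels. We show that
$$|T_{\mathcal R}^{-1}F|_\infty\le C(ML)^p|F|_\infty,\qquad p=p(d).\tag{8}$$

Extend vectors by zero outside $\mathcal R$. For $S\subset\{1,\dots,d\}$ define the mixed norm
$$|z|_S=\sum_{\lambda_S}\max_{\lambda_{S^c}}|z_\lambda|.$$
It increases with $S$, and $|z|_\emptyset=|z|_\infty$.

A summable matrix restricted to $L$ levels has entries summing to at most $CL$. Let such a matrix $e$ act on coordinate $i$. Bounding $|z|$ by its maximum over that coordinate gives
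$$|ez|_{S\cup\{i\}}\le CL|z|_{S\setminus\{i\}}\le CL|z|_S.\tag{9}$$
In particular, $\mathrm{Id}+e$ has norm at most $CL$ for every mixed norm.

For $U\subset\{1,\dots,d\}$, let $T^U$ retain those entries of $T_{\mathcal R}$ with $\lambda_i=\mu_i$ for all $i\notin U$. It is block diagonal, with one block for each value of $\lambda_{U^c}$. Each block is a principal submatrix of $T$, so its inverse has norm at most one on $\ell^2$, and therefore also from $\ell^1$ to $\ell^\infty$. Consequently
$$|(T^U)^{-1}z|_{S\setminus U}\le|z|_{S\cup U}.\tag{10}$$

For $i\in U$, the matrix $E_i=T^U-T^{U\setminus\{i\}}$ vanishes unless $\lambda_i\ne\mu_i$. It is thus dominated by the right side of (6) with the identity removed from factor $i$. By (9),
$$|E_iz|_{S\cup\{i\}}\le H|z|_S,\qquad H=CML^d.\tag{11}$$

We now bound $(T^U)^{-1}$ in all mixed norms simultaneously, by induction on the size $r$ of $U$. For $U=\emptyset$ it is diagonal with entries in $(0,1]$. Let $B\ge1$ be a bound for sets of size $r-1$. Relabel so that $U=\{1,\dots,r\}$, and put $R=(T^U)^{-1}$ and $R_i=(T^{U\setminus\{i\}})^{-1}$. Then
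$$R=R_i-R_iE_iR=R_i-RE_iR_i.$$
Use each identity successively for $i=1,\dots,r$. This gives $R=X+GR$ and $R=X'+RG'$, where
$$G=(-1)^rR_1E_1\cdots R_rE_r,\qquad G'=(-1)^rE_rR_r\cdots E_1R_1,$$
and $X,X'$ have norm at most $r(HB)^r$ for every mixed norm. Hence
$$R=X+GX'+GRG'.$$

By (11), $G$ and $G'$ have norm at most $(HB)^r$ from $|\cdot|_S$ to $|\cdot|_{S\cup U}$, for every $S$. Together with (10), this yields
$$|GRG'z|_S\le(HB)^r|RG'z|_{S\setminus U}\le(HB)^r|G'z|_{S\cup U}\le(HB)^{2r}|z|_S.$$
So $(2r+1)(HB)^{2r}$ is a bound for sets of size $r$. Taking $r=d$ and $S=\emptyset$ proves (8).

*Step 2: conjugation.* For Lipschitz $\varrho$ put $\widetilde T=e^{\varepsilon\varrho}Te^{-\varepsilon\varrho}$. If $e^\varepsilon\le2^{\vartheta/2}$, then $\widetilde T\in\mathcal A_{\vartheta/2}(M)$. By (7), the absolute row and column sums of $\widetilde T-T$ are at most $CM\varepsilon$. Choose $\varepsilon=c/M$ so that this is at most $1/2$. Schur's test then gives $z^\top\widetilde Tz\ge|z|_2^2/2$. Thus $2\widetilde T$ satisfies the hypotheses of the lemma with $(\vartheta/2,2M)$.

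*Step 3: removing $L$.* Let $\mathcal R$ be arbitrary and $T_{\mathcal R}z=F$. Choose $\lambda^*$ with $|z_{\lambda^*}|=|z|_\infty$, and set
$$\varrho(\lambda)=-|j(\lambda)-j(\lambda^*)|,\qquad\tilde z=e^{\varepsilon\varrho}z,\qquad\mathcal R'=\{\lambda\in\mathcal R:\varrho(\lambda)\ge-L\}.$$
Then $\widetilde T_{\mathcal R}\tilde z=e^{\varepsilon\varrho}F$, and $|\tilde z_\lambda|\le e^{-\varepsilon L}|z|_\infty$ outside $\mathcal R'$. Keep the equations indexed by $\mathcal R'$ and move the outside terms to the right. Applying (7) and (8) to $2\widetilde T$ gives
$$|z|_\infty=|\tilde z_{\lambda^*}|\le C(ML)^p\{|F|_\infty+Me^{-\varepsilon L}|z|_\infty\}.$$
Take $L$ to be a sufficiently large constant multiple of $M^2$. The last term is then absorbed, and $|z|_\infty\le CM^{3p}|F|_\infty$.

This proves the lemma for $\varrho=0$ and every $\vartheta$. Applying that case to $2\widetilde T$ proves it for every Lipschitz $\varrho$. ∎

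### 3.3 Stability theorem under bounded sectional variation

**Theorem 3.3.** *Let $d\ge1$ and $k\ge0$. There are constants $C=C(d,k)$ and $q=q(d)$ such that the following holds for every $(M,\delta)$-admissible $\Omega$, with $B=C(M/\delta)^q$.*

**(i) Arbitrary sets of orthonormal splines.** *Let $\mathcal R\subset\mathbb I^d$ be finite, and let $\Pi$ be the $\Omega$-orthogonal projection on the span of $\{\phi_\lambda:\lambda\in\mathcal R\}$. For every $f\in L^2$,*
$$\sup_\lambda|\langle\Pi f-f,\phi_\lambda\rangle|\le B\sup_{\mu\notin\mathcal R}|\langle f,\phi_\mu\rangle|.$$

**(ii) Sparse-grid working models.** *We have $\|\Pi_\Omega\|_\infty\le BN^{d-1}$. Hence, for every bounded $f$,*
$$\|\Pi_\Omega f-f\|_\infty\le(1+BN^{d-1})\inf_{z\in V_N}\|f-z\|_\infty.$$

**(iii) Bias.** *For $\psi\in\mathcal H^s$, we have $\|\Pi_\Omega\psi-\psi\|_\infty=O(BN^{d-1}2^{-sN})$, with an implied constant that does not depend on $\Omega$.*

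**Proof.** Write $f_\mu=\langle f,\phi_\mu\rangle$ and $\Pi f=\sum_{\lambda\in\mathcal R}(f_\lambda+z_\lambda)\phi_\lambda$. The normal equations are
$$(T_{\mathcal R}z)_\lambda=\sum_{\mu\notin\mathcal R}T(\lambda,\mu)f_\mu,\qquad\lambda\in\mathcal R.$$
By Lemma 3.1 and (7), the right side is at most $CM\sup_{\mu\notin\mathcal R}|f_\mu|$ in absolute value. Lemma 3.2, applied to $T/\delta$, proves (i).

For $\mathcal R=\{|\lambda|\le N\}$, part (i) and (3) give
$$\|\Pi_\Omega f-\Pi_1f\|_\infty\le CBN^{d-1}2^{N/2}\sup_{|\mu|>N}|f_\mu|.$$
The supremum is at most $C2^{-N/2}\|f\|_\infty$ by (2), and it is $O(2^{-(s+1/2)N})$ for $f\in\mathcal H^s$. Parts (ii) and (iii) now follow from (3) and (4), after enlarging $C$. ∎

By Lemma 2.2, the least variable projection of the DRC therefore has the same bias bound as the unweighted one, including the logarithmic factor.

**Remark (sharpness of the logarithm):** The exponent $d-1$ is attained already for $k=0$ and $\omega=1$. Consider the boxes $\prod_i[2^{-a_i},2^{1-a_i})$ with all $a_i\ge1$ and $|a|=N+1$. On such a box, the Haar kernels at the origin sum to zero over the levels $j\le a$, and only $j=a$ is missing from $V_N$. So the kernel of $\Pi_1$ has absolute value $2^{N+1-d}$ there. This gives $\|\Pi_1\|_\infty\ge2^{-d}\binom N{d-1}$.

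### 3.4 Hölder continuous weights

A Hölder continuous weight can have infinite sectional variation. A different induction covers this case.

**Theorem 3.4.** *If $\omega\ge\delta>0$ is Hölder continuous of some order $\nu\in(0,1]$, then $\|\Pi_\omega\|_\infty=O(N^d)$.*

**Proof.** Let $\Delta_l^{(i)}$ project on level $l$ in coordinate $i$. Put $\Delta_j=\prod_i\Delta_{j_i}^{(i)}$ and $\|u\|_{\mathcal B}=\sup_j\|\Delta_ju\|_\infty$.

By (1), the commutator $[\Delta_l^{(i)},\omega]$ has norm at most $C2^{-\nu l}$ on both $L^2$ and $L^\infty$. Commuting $\omega$ with the finer of two projections gives, on both spaces,
$$\|\Delta_l^{(i)}\omega\Delta_{l'}^{(i)}\|\le C2^{-\nu\max(l,l')},\qquad l\ne l'.\tag{12}$$

We claim the following. If $P$ is any finite sum of distinct $\Delta_j$, $u=Pu$ and $F=P(\omega u)$, then $\|u\|_{\mathcal B}\le C\|F\|_{\mathcal B}$. The constant depends only on $d,k,\nu,\delta$ and the Hölder norm. We use induction on $d$, the case $d=0$ being division by a number at least $\delta$.

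Fix $j$ and $i$. Write $\Delta_{j_i}^{(i)}P=P'\Delta_{j_i}^{(i)}$, where $P'$ is a projection of the same kind in the other $d-1$ coordinates. Then
$$P'(\omega\Delta_{j_i}^{(i)}u)=\Delta_{j_i}^{(i)}F-P'[\Delta_{j_i}^{(i)},\omega]u.\tag{13}$$
For a level vector $l$, let $m(l)=\max\{l_r:l_r\ne j_r\}$, with $m(j)=0$. The commutator bound and (12) give
$$\Big\|\prod_{r\ne i}\Delta_{j_r}^{(r)}\,[\Delta_{j_i}^{(i)},\omega]\,\Delta_lu\Big\|_\infty\le C2^{-\nu\max\{j_i,m(l)\}}\|u\|_{\mathcal B}.$$
At most $(m+2)^d$ vectors have $m(l)=m$. So the sum over $l$ is at most $C2^{-\nu j_i/2}\|u\|_{\mathcal B}$, whatever the other entries of $j$. Apply the induction hypothesis to (13) for each fixed $x_i$. This yields
$$\|\Delta_ju\|_\infty\le C\|F\|_{\mathcal B}+C2^{-\nu j_i/2}\|u\|_{\mathcal B}.$$
The last coefficient is at most $1/2$ once $j_i$ exceeds a constant $L$.

It remains to treat $j$ with all entries at most $L$. By (12) and Schur's test, conjugation by $\sum_le^{-\varepsilon|l-j|}\Delta_l$ changes $P\omega P$ by at most $\delta/2$ in $L^2$ operator norm, for a small constant $\varepsilon$. Hence
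$$\|\Delta_ju\|_2\le\frac2\delta\Big(\sum_le^{-2\varepsilon|l-j|}\|\Delta_lF\|_2^2\Big)^{1/2}\le C\|F\|_{\mathcal B}.$$
On these finitely many finite-dimensional spaces the two norms are equivalent. This proves the claim.

For $u=\Pi_\omega f$ we have $F=\Pi_1(\omega f)$, so $\|u\|_{\mathcal B}\le C\|f\|_\infty$. Summing over the $O(N^d)$ level vectors finishes the proof. ∎

## 4 Failure of stability under positivity alone

The construction takes place in a strip of the unit square, with coordinates $(x,y)$.

**Lemma 4.1.** *Let $d=2$, $k\ge0$ and $0<\eta<1$. There are $\gamma_0,c,H>0$ with the following property. For all large $N$ and every dyadic interval $I$ of length at least $2^{-N/4}$, there exist*

- *a $C^{k^*}$ function $f_N(y)$, supported in $I$, with $\|f_N^{(i)}\|_\infty\le2^{iN}$ for $0\le i\le k^*$;*
- *a function $u\in V_N$, supported in $[0,1]\times I$, with $c2^{\gamma_0N}\le\|u\|_\infty\le2^N$;*
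- *a measurable weight $\omega_N$ with $|\omega_N-1|\le\eta$,*

*such that $\omega_N(u+Hf_N)$ is orthogonal to $V_N$ in $L^2$.*

**Proof.** Let $\widetilde S_l$ be the space of all piecewise polynomials of degree at most $k$ on dyadic intervals of length $2^{-l}$. Let $E_l$ be the orthogonal projection on it, acting in $y$. Write $f\sim f'$ when $f-f'\perp V_N$. We repeatedly use
$$f(\cdot,y)\perp\widetilde S_j\ \ \forall y,\quad f(x,\cdot)\perp\widetilde S_l\ \ \forall x,\quad j+l\ge N-1\quad\Longrightarrow\quad f\sim0.\tag{14}$$
This holds because $j'+l'\le N$ forces $j'\le j$ or $l'\le l$.

*Step 1: the functions.* Choose an integer $b$ and a nonzero spline $r_0$ of degree $k$, with knots in $2^{-b}\mathbb Z$, supported in $[0,1/2]$ and orthogonal to polynomials of degree at most $k$. A $(k+1)$-th difference of a B-spline will do. Let $r$ be the 1-periodic extension of $r_0-r_0(\cdot-1/2)$.

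Since $r(y+1/2)=-r(y)$, the functions $r(2^ly)$, $l\ge0$, are bounded reverse martingale differences on $[0,1]$. Orthogonality, Azuma's inequality and the Paley–Zygmund inequality give $\theta\in(0,1/2]$ such that, for all finite sequences $(c_l)$,
$$\Big|\sum_lc_lr(2^ly)\Big|\ge\theta\Big(\sum_lc_l^2\Big)^{1/2}\quad\text{on a set of measure at least }\theta.\tag{15}$$

Put $t^*=\lfloor N/2\rfloor$. For $\rho\in(1,3/2]$, chosen below, define
$$u(x,y)=1_I(y)\sum_{s=0}^{t^*}\rho^s(1-2^sx)_+^k\,r(2^{N-b-s}y).$$
Term $s$ lies in $S_s\otimes S_{N-s}$, so $u\in V_N$. Clearly $\|u\|_\infty\le2^N$ for large $N$. Orthogonality of the terms at $x=0$ gives $\|u\|_\infty\ge c\rho^{t^*}$.

Let $p$ be the $(k+1)$-th derivative of $\{y(1-y)\}^{2k+3}$, scaled so that it and its first $k^*$ derivatives are bounded by one on $[0,1]$. Put $f_N(y)=1_I(y)\,p(2^Ny\bmod1)$. It has the stated smoothness and is orthogonal to $\widetilde S_N$, so $f_N\sim0$.

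*Step 2: replacing $u$ by a smaller function.* Define layers $B_t=[2^{-t-1},2^{-t})$ for $0\le t<t^*$, and $B_{t^*}=[0,2^{-t^*})$. For functions supported in the strip, put
$$\|f\|_*=\max_t\rho^{-t}\sup_{B_t\times I}|f|.$$
For $\chi(x)$ supported in $[0,2^{-s})$, let $R_s\chi$ be the polynomial of degree at most $k$ on $[2^{-s-1},2^{-s})$, extended by zero, with the same moments up to order $k$. Then
$$\chi-R_s\chi\perp\widetilde S_s,\qquad\|R_s\chi\|_\infty\le C2^s\|\chi\|_1.$$

In term $s$ of $u$, replace the part of $(1-2^sx)_+^k$ on $[0,2^{-s-b})$ by its image under $R_{s+b}$. By (14), the resulting sum $u_0$ satisfies $u_0\sim u$. The new factor is bounded and supported in $[2^{-s-b-1},2^{-s})$. At any $x\in B_t$, at most $b+1$ terms are nonzero, all with $s\le t$. Therefore $\|u_0\|_*\le C_0$, where $C_0$ does not depend on $\rho$.

*Step 3: moving a function to a thick set.* Given an integer $m\ge1$, call a measurable subset $G$ of the strip *thick* if the following holds. For every $t$ and $x\in B_t$, the section of $G$ at $x$ fills at least a fraction $\theta$ of each dyadic interval $I'\subset I$ of length $2^{-(N-t+m)}$.

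We claim that there are $m$ and $C_1$, independent of $\rho$ and $N$, with this property. For every thick $G$ and bounded $f$ supported in the strip, there is $\zeta\sim f$ supported in $G$ with $\|\zeta\|_*\le C_1\|f\|_*$.

For each $x\in B_t$ and each such $I'$, define $f'(x,\cdot)$ on $I'$ as a polynomial of degree at most $k$ times the indicator of the section. Choose the polynomial to match the moments of $f(x,\cdot)$ on $I'$ up to order $k$. After rescaling, the Gram matrix of monomials on a set of measure at least $\theta$ is uniformly positive definite. Hence $\|f'\|_*\le C_\theta\|f\|_*$, with $C_\theta$ independent of $m$.

Let $h_t=(f-f')1_{B_t}(x)$. Then $E_{N-t+m}h_t=0$, and by (14)
$$h_t\sim E_Nh_t=\sum_{0\le s<t-m}(E_{N-s}-E_{N-s-1})h_t\sim\sum_{0\le s<t-m}R_s(E_{N-s}-E_{N-s-1})h_t.$$
Term $s$ on the right is supported in $B_s\times I$ and is bounded by $C2^{s-t}\rho^t\|f-f'\|_*$. Summing over $t$ gives $f\sim f'+f''$, with
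$$\|f''\|_*\le C(1+C_\theta)\sum_{i>m}(3/4)^i\,\|f\|_*.$$
Fix $m$ so that the factor is at most $1/2$. Repeating the construction on $f''$ and summing the series proves the claim, with $C_1=2C_\theta$.

*Step 4: the weight.* Put $\Lambda=C_0C_1/\eta$ and $U=u+Hf_N$. Let $G$ be the union over $t$ of the sets $\{|U|\ge\Lambda\rho^t\}\cap(B_t\times I)$. We choose $H$ and $\rho$ so that $G$ is thick.

On each dyadic subinterval of $I$ of length $2^{-N-m}$, the function $U(x,\cdot)$ is a polynomial of degree $3k+5$ whose leading coefficient comes from $Hf_N$ alone. Factoring it into linear terms shows that $|U|\ge c_mH$ on at least half of the interval. Set $H=2\Lambda/c_m$ and $\rho=2^{1/t_0}$, for an integer $t_0\ge2$. The thickness condition then holds on all layers with $t\le t_0$.

Now let $t>t_0$ and $x\in B_t$. Only terms with $s\le t$ contribute to $u$, and for them $|(1-2^sx)^k-1|\le k2^{s-t}$. Hence, for $y\in I$,
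$$\Big|U(x,y)-\sum_{0\le s\le t-m-b}\rho^sr(2^{N-b-s}y)\Big|\le(C_m+H)\rho^t,$$
with $C_m$ independent of $\rho$. Every term of this sum has a whole number of periods on $I'$, so (15) applies there. For $t_0>m+b$, its squared coefficients sum to at least $\rho^{2t}(t_0-m-b)/4$. Choose $t_0$ so large that
$$\tfrac12\theta(t_0-m-b)^{1/2}\ge C_m+H+\Lambda.$$
Then $G$ is thick.

Steps 2 and 3 provide $\zeta\sim u$, supported in $G$, with $|\zeta|\le\eta|U|$. Set $\omega_N=1-\zeta/U$ on $G$, and $\omega_N=1$ elsewhere. Then $\omega_NU=u-\zeta+Hf_N\sim0$. The lemma holds with $\gamma_0=1/(2t_0)$. ∎

**Theorem 4.2.** *Let $d\ge2$ and $k\ge0$.*

**(i) Nearly constant weights.** *For every $\eta\in(0,1)$ there are $\gamma>0$ and a measurable weight with $|\omega-1|\le\eta$ such that $\|\Pi_\omega\|_\infty\ge J^\gamma$ for all large $N$. There is also a $C^{k^*}$ function $\psi$ of $x_2$ alone with*
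$$\|\Pi_\omega\psi-\psi\|_\infty\ge J^{-k^*+\gamma}\quad\text{for infinitely many }N.$$

**(ii) Continuous weights.** *There is a continuous weight with values in $[1/2,3/2]$ for which $\|\Pi_\omega\|_\infty$ is not $O(N^p)$ for any $p$.*

**(iii) Weak positivity.** *There are $\gamma>0$ and, for all large $N$, a weight with $\|\omega\|_v\le4$ and $\omega\ge\delta_N=2^{-8N-1}$ such that $\|\Pi_\omega\|_\infty\ge\delta_N^{-\gamma}$. Thus some positive power of $M/\delta$ is necessary in Theorem 3.3.*

**Proof.** Regard the functions of Lemma 4.1 as functions of $(x_1,x_2)$. Integrating an element of $V_N$ over the other coordinates gives an element of the bivariate model, so the orthogonality persists. If $\omega=\omega_N$ on the strip, then $\Pi_\omega f_N=-u/H$, whatever the values of $\omega$ elsewhere.

For (i), use disjoint strips of widths $2^{-\lfloor N/4\rfloor}$, one for each large $N$, and put $\omega=1$ elsewhere. This gives $\|\Pi_\omega\|_\infty\ge c2^{\gamma_0N}$. The functions $2^{-k^*N}f_N$ are bounded in $C^{k^*}[0,1]$. So the operators $2^{(k^*-\gamma_0/2)N}(\Pi_\omega-\mathrm{Id})$ from that space to $L^\infty$ have unbounded norms. The uniform boundedness principle supplies $\psi$, and we take $\gamma=\gamma_0/2$.

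For the other parts, suppose $\omega\ge1/2$, and let $U=u+Hf_N$ and $z=\Pi_\omega U$. By (3) and Lemma 4.1,
$$\|z\|_\infty^2\le CJ\langle\omega z,z\rangle=CJ\langle(\omega-\omega_N)U,z\rangle.\tag{16}$$
If $z$ is bounded by a constant, then $\Pi_\omega f_N=(z-u)/H$ remains large.

For (ii), take $\eta_i=1/(2i)$, disjoint strips, and increasing $N_i$ so large that $\|u\|_\infty\ge HN_i^i+1$. Approximate $\omega_{N_i}-1$ in $L^1$ on its strip by a continuous function, bounded by $\eta_i$ and compactly supported in the interior of the strip. By (16), a close enough approximation gives $\|z\|_\infty\le1$. One plus the sum of these functions is the required weight.

For (iii), take $I=[0,1/2)$ and $\eta=1/2$. On the strip, replace $\omega_N$ by its averages over dyadic squares of side $2^{-4N}$. Elsewhere use the value $2^{8N}$. By Markov's polynomial inequality, $Uz$ oscillates over each such square by at most $C2^{-3N}\|U\|_\infty\|z\|_\infty$. Since $\|U\|_\infty\le C2^N$ and $J\le C4^N$, (16) gives $\|z\|_\infty\le C$. Finally multiply the weight by $2^{-8N}$. This leaves the projection unchanged and gives the stated bounds on $\omega$. ∎

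To realize (i) as a DRC, take no covariates, $g_0\propto\omega$, and $Y=\psi(A)\pm1$ with an independent fair sign. Then $\Gamma^{-1}=g_0$. So the least variable projection can violate (A3) even in a nearly uniformly randomized trial with a target in $\mathcal H^{k^*}$.

## 5 Targeted estimation of the DRC

### 5.1 Asymptotic normality for a fixed sieve

Let $\bar Q_n$, $g_n$ and $\Omega_n$ be computed from an independent auxiliary sample. Suppose that $|\bar Q_n|\le M$, that $g_n\ge\delta$, and that $\Omega_n$ is $(M,\delta)$-admissible, for fixed $M,\delta$. Let $r_n$ be the sum of the errors of $\bar Q_n$ and $g_n$ in $L^2(da\times Q_W)$. With $T$ the Gram matrix of $\Omega_n$ on $V_N$, define
$$y_n=P_n\Big[\frac{(\Omega_n\phi)(A)}{g_n(A\mid W)}\{Y-\bar Q_n(A,W)\}+\int(\Omega_n\phi)(a)\bar Q_n(a,W)\,da\Big],\qquad\psi_n^*=\phi^\top T^{-1}y_n.$$
This is the one-step estimator of $\Pi_{\Omega_n}\psi_0$. It is also the projected plug-in after a single update of the form $\bar Q_n+\epsilon^\top\phi(A)$.

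**Theorem 5.1.** *In this setting, let Assumption 2.1 hold, let $\psi_0\in\mathcal H^s$, and suppose*
$$nN^{d-1}2^{-(2s+1)N}\to0,\tag{17}$$
*$J\log n/n\to0$ and $(nJ)^{1/2}r_n^2=o_P(1)$. Put $f_x=\phi(x)^\top T^{-1}\Omega_n\phi$ and $\sigma_n^2(x)=\langle f_x,\Gamma f_x\rangle$.*

**(i) Normality around the target function.** *At every $x\in[0,1]^d$, we have $\sigma_n^2(x)\asymp J$ and*
$$n^{1/2}\{\psi_n^*(x)-\psi_0(x)\}/\sigma_n(x)\Rightarrow_d\mathcal N(0,1).$$

**(ii) Least variance.** *If $\Omega_n\to\Gamma^{-1}$ in $L^2$ operator norm in probability, the ratio of $\sigma_n^2(x)$ to the minimum in Lemma 2.2 tends to one in probability.*

**Proof.** Condition on the auxiliary sample. By admissibility and (3), $\|f_x\|_2^2\asymp J$ and $\|f_x\|_\infty\le CJ$. Put
$$b_n(a)=\int(g_0/g_n-1)(\bar Q_0-\bar Q_n)\,dQ_W,$$
so that $\|b_n\|_1\le Cr_n^2$. Let $\widehat D$ be $D_{f_x}$ with the estimated nuisance functions. Then
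$$\psi_n^*(x)-\psi_0(x)=P_nD_{f_x}+(P_n-P_0)(\widehat D-D_{f_x})+\langle f_x,b_n\rangle+(\Pi_{\Omega_n}\psi_0-\psi_0)(x).$$
The second term is $O_P(Jr_nn^{-1/2})$, and the third is $O(Jr_n^2)$. The fourth is $O(N^{d-1}2^{-sN})$ by Theorem 3.3, uniformly over the possible $\Omega_n$. All three are $o_P((J/n)^{1/2})$. Lyapunov's theorem applies to the first term, because its summands are $O(J)$, have variance of order $J$, and $J/n\to0$.

For (ii), the formula for $f_x$ gives $\|f_x-f_x^*\|_2\le CJ^{1/2}\|\Omega_n-\Gamma^{-1}\|$. ∎

With $2^N\asymp(n\log^dn)^{1/(2s+1)}$, the standard error is $O^+(n^{-s/(2s+1)})$. If $s>1$, the zero-order HAL rate $r_n=O_P^+(n^{-1/3})$ suffices.

**Remark (size of the variance gain):** At fixed $P_0$, the gain over $\Pi_1$ is of lower order wherever $v$ is continuous. To see this, put $e=\phi(x)^\top\phi/|\phi(x)|_2$. By Cauchy–Schwarz, the ratio of the two variances lies between one and $\langle e,\Gamma e\rangle\langle e,\Gamma^{-1}e\rangle$. Levels with some $j_i\le N^{1/2}$ contribute $o(1)$ to $\|e\|_2^2$, and by (1) the other levels concentrate at $x$. The integral parts of $\Gamma$ and $\Gamma^{-1}$ are compact, so the product tends to one.

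### 5.2 A LASSO step that selects the working model

Lemma 3.2 holds for every subset of the basis, so it can be applied along a LASSO path. Write $\partial|z|_1$ for the subdifferential.

**Lemma 5.2.** *Let $T$ be the Gram matrix on $V_N$ of an $(M,\delta)$-admissible operator. Let $\alpha$ be the coefficients of $\psi\in\mathcal H^s$ with $|\lambda|\le N$. Suppose that $0<\tau\le1$ and*
$$T(\alpha-\hat\alpha)+\xi\in\tau\,\partial|\hat\alpha|_1,\qquad|\xi|_\infty\le\tau/4.$$
*For a small constant $c_0$, let $N_\tau$ be the least integer with $2^{-(s+1/2)N_\tau}\le c_0\tau$, and suppose $N_\tau\le N$. Then $\hat\alpha_\lambda=0$ for $|\lambda|>N_\tau+C$, and*
$$\|\hat\alpha^\top\phi-\psi\|_\infty\le CN_\tau^{d-1}2^{-sN_\tau}.$$
*The constants depend only on $d,k,M,\delta,s$ and $\psi$.*

**Proof.** Lemma 3.2 gives $|\hat\alpha-\alpha|_\infty\le C\tau$.

Let $\varrho(\lambda)=|\lambda|-N_\tau$ and $\mathcal U=\{\lambda:N_\tau<|\lambda|\le N\}$. The restriction $\hat\alpha_{\mathcal U}$ is the unique minimizer $z(y)$ of $\frac12z^\top T_{\mathcal U}z-y^\top z+\tau|z|_1$, where
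$$y_\lambda=\xi_\lambda+(T_{\mathcal U}\alpha_{\mathcal U})_\lambda+\sum_{|\mu|\le N_\tau}T(\lambda,\mu)(\alpha_\mu-\hat\alpha_\mu).$$
By (7) and the choice of $c_0$, we have $|y_\lambda|\le\tau/2+C\tau e^{-\varepsilon\varrho(\lambda)}$, with $\varepsilon$ from Lemma 3.2.

Let $y'$ be $y$ clipped to $[-\tau/2,\tau/2]$, so that $z(y')=0$. Along the segment from $y'$ to $y$, the minimizer is continuous and piecewise affine. On a piece with active set $\mathcal R$, its derivative is $T_{\mathcal R}^{-1}(y-y')_{\mathcal R}$. Integrating the bound of Lemma 3.2 gives $|\hat\alpha_\lambda|\le C\tau e^{-\varepsilon\varrho(\lambda)}$ on $\mathcal U$. By (7),
$$|(y-T_{\mathcal U}\hat\alpha_{\mathcal U})_\lambda|\le\tau/2+C\tau e^{-\varepsilon\varrho(\lambda)}.$$
This is less than $\tau$ once $\varrho(\lambda)$ exceeds a constant, which forces $\hat\alpha_\lambda=0$. The error bound follows from (3) and (4) at level $\min(N,N_\tau+C)$. ∎

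**Theorem 5.3.** *Under the conditions of Theorem 5.1, let $\hat\alpha$ minimize $\frac12z^\top Tz-y_n^\top z+\tau|z|_1$, where $\tau=C_*(\log n/n)^{1/2}$ and $C_*$ is a sufficiently large constant. Then*
$$\|\hat\alpha^\top\phi-\psi_0\|_\infty=O_P\big\{(\log n/n)^{s/(2s+1)}(\log n)^{d-1}\big\}.\tag{18}$$
*The penalty does not depend on $s$, and $N$ may be any level allowed by those conditions.*

**Proof.** We check the condition of Lemma 5.2 for $\xi=y_n-T\alpha$. Given the auxiliary sample, its mean is $\langle\Omega_n\phi,\ b_n+\psi_0-\Pi_1\psi_0\rangle$. By (2) and (7), each entry of the mean is $O(2^{N/2}r_n^2+2^{-(s+1/2)N})=o_P(\tau)$.

Each entry of $y_n$ averages variables of bounded variance and size $O(2^{N/2})$. Bernstein's inequality and a union bound therefore give $|\xi|_\infty\le\tau/4$ with probability tending to one. Finally, (17) gives $N_\tau\le N$ for large $n$. ∎

## 6 Regression with dependent covariates

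In regression the weight is the unknown covariate density. Theorem 3.3 lets us treat the ordinary estimators without estimating it.

**Theorem 6.1.** *Let $(X_i,Y_i)$ be i.i.d., with $Y$ bounded and $\psi_0=E(Y\mid X=\cdot)\in\mathcal H^s$. Let $X$ have a density $\omega$ on $[0,1]^d$ that is bounded away from zero and has finite sectional variation norm. Suppose (17) holds and $J^2\log n/n\to0$.*

**(i) Least squares.** *The least squares estimator $\psi_n$ on $V_N$ satisfies $\|\psi_n-\psi_0\|_\infty=O_P\{(J\log n/n)^{1/2}\}$. If $\mathrm{Var}(Y\mid X)$ is bounded away from zero, then at every $x$*
$$n^{1/2}\{\psi_n(x)-\psi_0(x)\}/\sigma_n(x)\Rightarrow_d\mathcal N(0,1),$$
*where $T=P_0\phi\phi^\top$ and $\sigma_n^2(x)=\mathrm{Var}[\phi(x)^\top T^{-1}\phi(X)\{Y-\Pi_\omega\psi_0(X)\}]\asymp J$.*

**(ii) LASSO.** *The minimizer $\hat\alpha$ of $\frac12P_n(Y-z^\top\phi)^2+\tau|z|_1$, with $\tau$ as in Theorem 5.3, satisfies (18). The single choice $2^N\asymp n^{1/2}/\log^dn$ meets the conditions for every $s>1/2$.*

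**Proof.** The linearization is standard (Belloni et al., 2015). Put $T_n=P_n\phi\phi^\top$. Since $|\phi|_2^2\le CJ$, the matrix Bernstein inequality (Tropp, 2012) gives $\|T_n-T\|=O_P\{(J\log n/n)^{1/2}\}$.

The residual $Y-\Pi_\omega\psi_0(X)$ is uniformly bounded. The vector $\xi'=P_n\phi(Y-\Pi_\omega\psi_0)$ has mean zero and Euclidean norm $O_P\{(J/n)^{1/2}\}$. Thus, uniformly in $x$,
$$\psi_n(x)-\Pi_\omega\psi_0(x)=\phi(x)^\top T_n^{-1}\xi'=\phi(x)^\top T^{-1}\xi'+o_P\{(J/n)^{1/2}\}.$$
The bias $\Pi_\omega\psi_0-\psi_0$ is uniformly $o\{(J/n)^{1/2}\}$ by Theorem 3.3. The summands of the linear term are $O(J)$ and have variance $O(J)$. The variance is of exact order $J$ under the extra assumption, and Lyapunov's theorem gives normality. The linear term is a polynomial of fixed degree on each of $2^{dN}$ cells, so its supremum is controlled by $O(2^{dN})$ values. Bernstein's inequality gives the uniform bound.

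For (ii), put $\xi_0=P_n\phi(Y-\alpha^\top\phi)$, with $\alpha$ as in Lemma 5.2. As in Theorem 5.3, $|\xi_0|_\infty\le\tau/8$ with probability tending to one. The optimality condition
$$T_n(\alpha-\hat\alpha)+\xi_0\in\tau\,\partial|\hat\alpha|_1$$
implies $|\hat\alpha-\alpha|_2=O_P(\tau J^{1/2})$. Hence $|(T_n-T)(\alpha-\hat\alpha)|_\infty=o_P(\tau)$, and Lemma 5.2 applies. ∎

**Remark (rough designs):** The uniform bound on $\psi_n-\Pi_\omega\psi_0$ uses only upper and lower bounds on $\omega$ and boundedness of the residual. For $s>1/2$, the latter follows from $\|\Pi_\omega\psi_0-\Pi_1\psi_0\|_\infty\le CJ^{1/2}\|\psi_0-\Pi_1\psi_0\|_2$. Now take the normalized weight and the target of Theorem 4.2(i), with $2^N\asymp(n\log^dn)^{1/(2k^*+1)}$ running through all large levels. Along a subsequence, the uniform error of least squares then exceeds $n^{-k^*/(2k^*+1)}$ by a power of $n$.

**Remark (logistic loss):** Let $Y$ be binary with log odds $\bar Q_0\in\mathcal H^s$, and let $\Phi$ be the logistic function. Suppose the covariate density times $\Phi'(\bar Q_0)$ is an admissible weight $\omega$. Write $\Phi(\bar Q_0+h)-\Phi(\bar Q_0)=\Phi'(\bar Q_0)\{h+R(h)\}$. A solution of
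$$h=\Pi_\omega\bar Q_0-\bar Q_0-\Pi_\omega R(h)$$
gives the oracle MLE $\bar Q_0+h$ on $V_N$. On a small supremum norm ball, $R$ has Lipschitz constant of the order of the radius. By Theorem 3.3, for large $N$ the right side is a contraction of the ball of radius $2\|\Pi_\omega\bar Q_0-\bar Q_0\|_\infty$. The oracle MLE therefore also has uniform error $O(N^{d-1}2^{-sN})$.

## 7 Discussion

For dyadic sparse-grid working models, our results answer the projection question of Rodriguez et al. (2026) as follows.

- Under Assumption 2.1 a unique least variable linear projection exists, and it is the linearized projection in model space.
- Under the same assumption its bias has the dimension-free order, with no extra logarithm. Its variance gain is of lower order at continuity points of $v$.
- For $d\ge2$, positivity alone does not control its bias. Regularity of the design matters here, although it does not for full tensor products.
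- For $d\ge2$, the factor multiplying $N^{d-1}$ in the worst-case Lebesgue constant is at most polynomial in $M/\delta$, and a positive power is unavoidable.

Our knots are dyadic, and the arbitrary subsets in Theorem 3.3 are subsets of the orthonormal basis. Our LASSO likewise penalizes orthonormal coefficients. We have not treated arbitrary knot sets selected by the sectional variation penalty, or the exact Kullback–Leibler projection. The exponent $q(d)$ produced by the induction is large, so the bound is informative only for fixed dimension and mild violations of positivity.

Two questions remain. The first is the best value of $q(d)$. The second is whether the exponent $\gamma$ in Theorem 4.2(i) can approach the elementary upper bound $1/2$ as $\eta$ approaches one.
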